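\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[nocompress]{cite}

\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{H}}
\newtheorem{proposition}{Proposition}

\title{Deep clustering: On the exact link between the mutual information and K-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
Discriminative clustering models are often trained by maximizing an $L_2$ regularized mutual information with an alternating direction method (ADM). Jabi, Pedersoli, Mitiche and Ben Ayed stated that, for balanced partitions and logistic regression posteriors, this amounts to minimizing a soft and regularized K-means loss. As Zhang and Boykov observed, the original derivation omits the softmax normalizer. This study replaces the derivation with a single averaging step: the two losses are averages of expressions that differ by a function of the point plus a function of the cluster. The resulting identity proves the equivalence whenever the normalizers are treated as constants, which includes the setting of the original proof. When the normalizers vary with the parameters, it still proves the equivalence of the assignment steps. The full equivalence is false in that case, as we show with a four-point example that can be checked by hand.
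\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{C}{lustering} methods describe a group of data points either by a prototype or by the boundaries that separate it from the other groups. K-means and its soft variants \cite{MacKay} take the first, generative, view. Classifiers trained on the mutual information (MI) between inputs and latent labels \cite{Bridle92,Krause10} take the second, discriminative, one. In deep clustering, such classifiers are learned together with the features, often with the help of auxiliary targets \cite{Dizaji17,Asano20}.

The main result of Jabi et al.\ \cite[Proposition 2]{Jabi21} connects the two views. It states that, for balanced partitions and logistic regression posteriors, maximizing the $L_2$ regularized MI by an alternating direction method (ADM) is equivalent to minimizing a soft and regularized K-means (SR-K-means) loss. The proof expands the ADM objective, completes a square in a six-step appendix, regroups two terms into a Kullback-Leibler (KL) divergence, and removes this divergence by optimizing the biases. We know of no other proof.

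The statement has to be read with care. Zhang and Boykov found the following gap in the argument:
\begin{quote}
``\emph{They ignore the normalization/denominator in the definition of softmax.}'' \cite{Zhang23}
\end{quote}
They explained how a quadratic form arises once the denominator is dropped, gave a numerical counterexample, and related MI clustering to margin maximization. There are therefore two readings of the result. In the first, which is the one derived in \cite{Jabi21}, the softmax normalizers are treated as constants. In the second, they vary with the parameters. \emph{We prove the first in full. We do not prove the second, which is false.} Our contributions are as follows.

\begin{itemize}
\item We obtain the equivalence from an exact identity with a one-step proof (Proposition \ref{prop:main}). The proof needs no KL inequality and no optimization of the biases. It covers soft assignments, learned features and any number of clusters, and it gives the exact error when the balance is only approximate.

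\item For the normalized softmax, we show that the target-estimation step is still a balanced soft K-means step, but that the learned weights never give the cluster means unless they all vanish (Proposition \ref{prop:means}).

\item We give a proved version of the numerical finding in \cite{Zhang23}: on four points of the plane, the global optima of the two models are different balanced partitions (Proposition \ref{prop:example}).
\end{itemize}

The ingredients are known. Adding row and column constants to the costs of an assignment problem does not change its solutions, a principle that underlies the Hungarian method \cite{Kuhn55}. Balanced targets were treated as transport plans in \cite{Asano20}, and balanced K-means assignments in \cite{Genevay19,Tanwisuth21}. Boudiaf et al.\ \cite{Boudiaf20} split the cross-entropy into a log-normalizer part and a quadratic part minimized by scaled class means. Qian \cite{Qian23} obtained weighted means by stopping the gradient through part of the softmax denominator. The rescaling that turns weights into prototypes is that of \cite{Jabi21}. Our simplification consists in applying the row and column principle to the normalizers and the biases, which disposes of both at once.

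\section{Discriminative clustering models}

Consider $N$ samples $\bx_i$ to be grouped into $K$ clusters, with features $\bz_i=\phi_\mcW(\bx_i)\in\mathbb{R}^d$. We assume nothing about the embedding $\phi_\mcW$ or its parameters $\mcW$. Index $i$ runs over points and $k$ over clusters, and $0\log 0=0$.

\subsection{Posteriors and mutual information}

Logistic regression posteriors are proportional to $\exp(\btheta_k^T\bz_i+b_k)$, with weights $\btheta=(\btheta_1,\dots,\btheta_K)$ and biases $b=(b_1,\dots,b_K)$. We make the proportionality factor explicit:
\begin{equation}\label{eq:p}
p_{ik}=\exp(\btheta_k^T\bz_i+b_k-a_i).
\end{equation}
The two readings above correspond to two choices of $a_i$.
\begin{itemize}
\item {\bf Frozen normalizers}: the $a_i$ are arbitrary constants. The proof in \cite{Jabi21} takes $a_i=0$, in passing from its Eq.~(20) to its Eq.~(21).
\item {\bf Softmax normalizers}: $a_i=\log\sum_k\exp(\btheta_k^T\bz_i+b_k)$, so that $\sum_k p_{ik}=1$ for all values of the parameters.
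\end{itemize}
With $\hat p_k=\frac1N\sum_i p_{ik}$ and $\lambda>0$,\footnote{The statement in \cite{Jabi21} has $\lambda\in\mathbb{R}$, but its proof divides by $\sqrt{\lambda K}$.} the regularized MI \cite{Krause10} is
\begin{equation}\label{eq:MI}
\mcI_\lambda=\frac1N\sum_{i,k}p_{ik}\log p_{ik}-\sum_k\hat p_k\log\hat p_k-\lambda\sum_k\|\btheta_k\|^2.
\end{equation}

\subsection{Auxiliary targets and the ADM objective}

A target matrix $\bQ=(q_{ik})$ satisfies $q_{ik}\ge0$ and $\sum_k q_{ik}=1$. It is \emph{balanced} if $\hat q_k=\frac1N\sum_i q_{ik}$ equals $1/K$ for every $k$. We write
\begin{equation*}
\KL(\bQ\|\bP)=\frac1N\sum_{i,k}q_{ik}\log\frac{q_{ik}}{p_{ik}}.
\end{equation*}
The ADM of \cite{Jabi21} replaces $p_{ik}\log p_{ik}$ with $q_{ik}\log p_{ik}$ and $\hat p_k$ with $\hat q_k$ in \eqref{eq:MI}, and ties $\bQ$ to $\bP$ with the penalty $\KL(\bQ\|\bP)$. By definition, ADM maximization of $\mcI_\lambda$ is thus the minimization of \cite[Eq.~(20)]{Jabi21}
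\begin{equation}\label{eq:F}
F=\sum_k\hat q_k\log\hat q_k+\frac1N\sum_{i,k}q_{ik}\log\frac{q_{ik}}{p_{ik}^2}+\lambda\sum_k\|\btheta_k\|^2.
\end{equation}
It alternates a \emph{target-estimation step}, over $\bQ$, and a \emph{parameter-learning step}, over the other variables. Notice that $F=-\mcI_\lambda$ when $\bQ=\bP$.

\section{The link to deep K-means}\label{sec:link}

The SR-K-means loss \cite[Eq.~(18)]{Jabi21}, with prototypes $\btheta'_k$, is
\begin{equation}\label{eq:J}
J=\sum_{i,k}q_{ik}\Big(\|\bz_i-\btheta'_k\|^2+\lambda K\log q_{ik}-\|\bz_i\|^2\Big).
\end{equation}
Let $\bar a=\frac1N\sum_i a_i$ and $\bar b=\frac1K\sum_k b_k$. The following proposition compares the two losses.

\begin{proposition}\label{prop:main}
Set $\btheta'_k=\lambda K\btheta_k$. For balanced targets, and for all features, weights, biases and normalizers,
\begin{equation}\label{eq:identity}
F=\frac{J}{N\lambda K}+2(\bar a-\bar b)-\log K.
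\end{equation}
Consequently, over balanced targets:
\begin{enumerate}
\item[(a)] With frozen normalizers and any biases, $F$ and $J$ have the same minimizers in $(\bQ,\btheta,\mcW)$, jointly and in each block of variables. The optimal prototypes are the soft means
\begin{equation}\label{eq:means}
\btheta'_k=\frac{\sum_i q_{ik}\bz_i}{\sum_i q_{ik}}.
\end{equation}
\item[(b)] With softmax normalizers and fixed parameters, $F$ and $J$ have the same minimizers in $\bQ$.
\end{enumerate}
\end{proposition}

Part (a), with $a_i=0$, is the equivalence derived in \cite{Jabi21}.

\begin{proof}
The numbers $q_{ik}/N$ form a probability distribution on the pairs $(i,k)$, under which $i$ and $k$ are both uniform. By \eqref{eq:p}, \eqref{eq:F} and \eqref{eq:J}, the quantities $F+\log K$ and $J/(N\lambda K)$ are the respective averages of
\begin{align*}
&\log q_{ik}+\lambda K\|\btheta_k\|^2-2\btheta_k^T\bz_i+2(a_i-b_k),\\
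&\log q_{ik}+\lambda K\|\btheta_k\|^2-2\btheta_k^T\bz_i.
\end{align*}
Subtracting gives \eqref{eq:identity}. The term $\bar a-\bar b$ never depends on $\bQ$, and with frozen normalizers it does not depend on $\btheta$ or $\mcW$ either. Finally, $J$ is a strictly convex quadratic in $\btheta'_k$, whose gradient $2\sum_i q_{ik}(\btheta'_k-\bz_i)$ vanishes at \eqref{eq:means}.
\end{proof}

The biases occur in \eqref{eq:identity} only through a separate additive term, which is why we did not have to optimize them.\footnote{With frozen normalizers, $F$ is unbounded below in $b$ unless the biases are constrained. The KL step in \cite{Jabi21} implicitly imposes $\sum_k e^{2b_k}=1$. Proposition \ref{prop:main} holds for every $b$, so the choice of constraint is immaterial.} For the values used in \cite{Jabi21}, namely $a_i=0$ and $b_k=\frac12\log\hat q_k$, the identity reads $F=J/(N\lambda K)$. A reconstruction loss may be added to both of its sides.

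The same average handles partitions that are only approximately balanced. For arbitrary targets, $k$ has distribution $(\hat q_k)$, and the subtraction gives
\begin{align}
F={}&\frac{J}{N\lambda K}+2\bar a+\sum_k\hat q_k(\log\hat q_k-2b_k)\nonumber\\
&+\lambda\sum_k(1-K\hat q_k)\|\btheta_k\|^2.\label{eq:unbalanced}
\end{align}
For the values of $a_i$ and $b_k$ just mentioned, the two middle terms vanish. Hence, if $|K\hat q_k-1|\le\delta<1$ for all $k$, the error in the approximation made in \cite{Jabi21} is at most $\delta\lambda\sum_k\|\btheta_k\|^2$.

\section{Properties of ADM optimization with softmax normalizers}

In this section, the $a_i$ are the softmax normalizers. We show that part (a) of Proposition \ref{prop:main} does not extend to them. Nothing here is needed for Section \ref{sec:link}.

\subsection{The missing term and the prototypes}

Let $\bU$ be the matrix with all entries equal to $1/K$. For any balanced target matrix $\bR=(r_{ik})$, averaging the logarithm of \eqref{eq:p} gives
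\begin{equation}\label{eq:R}
\frac1N\sum_{i,k}r_{ik}\log p_{ik}=\frac1N\sum_k\btheta_k^T\sum_i r_{ik}\bz_i+\bar b-\bar a.
\end{equation}
When minimizing $F$, we may assume that $\sum_k\btheta_k=0$, since centering the weights preserves $\bP$ and does not increase the regularizer. Taking $\bR=\bU$ then turns \eqref{eq:identity} into
\begin{equation}\label{eq:gap}
F=\frac{J}{N\lambda K}+\log K+2\,\KL(\bU\|\bP).
\end{equation}
Thus, the normalized model is SR-K-means plus a penalty on confident posteriors. The next proposition, which does not assume centered weights, shows that the normalizers move the prototypes away from the means in every nontrivial case.

\begin{proposition}\label{prop:means}
Fix any features and any balanced $\bQ$, and let $(\btheta,b)$ be a stationary point of $F$. If the vectors $\btheta'_k=\lambda K\btheta_k$ are the soft means \eqref{eq:means}, then $\btheta_k=0$ for all $k$.
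\end{proposition}

\begin{proof}
Both $F$ and $J$ are stationary in $(\btheta,b)$, and so is $\bar a-\bar b$ by \eqref{eq:identity}. Its derivatives in $b_k$ and $\btheta_k$ give $\hat p_k=1/K$ and $\sum_i p_{ik}\bz_i=0$. Summing over $k$ gives $\sum_i\bz_i=0$. Hence \eqref{eq:R} equals $\bar b-\bar a$ for both $\bR=\bP$ and $\bR=\bU$, so that
\begin{equation*}
\sum_{i,k}\Big(p_{ik}-\frac1K\Big)\log(Kp_{ik})=0.
\end{equation*}
Each term is positive unless $p_{ik}=1/K$. Therefore $\bP=\bU$, and the left side of \eqref{eq:R} is the same for all $\bR$. For $\bR=\bQ$, the right side is $\lambda\sum_k\|\btheta_k\|^2+\bar b-\bar a$ by \eqref{eq:means}. Comparing with $\bR=\bU$ gives $\sum_k\|\btheta_k\|^2=0$.
\end{proof}

\subsection{A four-point counterexample}

The two models might still select the same partition with different parameters. To rule this out, we follow the idea of \cite{Zhang23} and choose data for which the most compact balanced partition does not have the widest margin.

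\begin{proposition}\label{prop:example}
Let $K=2$, and fix the features
\begin{align*}
\bz_1&=(-2,3), & \bz_2&=(2,3),\\
\bz_3&=(-6,-3), & \bz_4&=(6,-3).
\end{align*}
As $\lambda\to0$, and up to exchanging the labels, the globally optimal targets converge to the partition $\{1,3\},\{2,4\}$ for $J$, and to the partition $\{1,2\},\{3,4\}$ for $F$. This holds with or without the balance constraint. The conclusion for $F$ also holds under the constraint $\bQ=\bP$, i.e., for direct maximization of $\mcI_\lambda$.
\end{proposition}

The proof is in the Appendix. Replacing $(\bz_i,\btheta_k,\lambda)$ with $(c\bz_i,\btheta_k/c,c^2\lambda)$, for $c>0$, changes neither $F$ nor $J/(N\lambda K)$. A dilation of these four points is therefore a counterexample for any prescribed $\lambda>0$.

\section{Conclusion}

For balanced partitions, the ADM objective and the rescaled SR-K-means loss differ by a constant and by twice the gap between the mean log-normalizer and the mean bias. One average proves this, and it gives the equivalence of \cite{Jabi21} in the setting where that equivalence was derived. With softmax normalizers, the assignment steps still agree, but the prototypes do not, and the optimal partitions can differ. It would be interesting to determine when features learned with a reconstruction loss lead both models to the same partition, since the accuracies reported for them in \cite{Jabi21} are close.

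\appendices
\section{}

This appendix proves Proposition \ref{prop:example}.

\emph{The K-means loss.} Let $S(\bQ)=\min_{\btheta'}\sum_{i,k}q_{ik}\|\bz_i-\btheta'_k\|^2$. The prototypes can be restricted to the convex hull of the data, so $S$ is continuous and $J$ attains its minimum. As a minimum of linear functions, $S$ is concave. Its values at binary targets are as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
Partition & $S$\\
\midrule
$\{1,3\},\{2,4\}$ & $52$\\
point $3$ alone, or point $4$ alone & $56$\\
$\{1,2\},\{3,4\}$ & $80$\\
point $1$ alone, or point $2$ alone & $296/3$\\
$\{1,4\},\{2,3\}$ & $100$\\
a single cluster & $116$\\
\bottomrule
\end{tabular}
\end{center}
Drawing the four labels independently writes any non-binary $\bQ$ as a convex combination of binary targets with positive coefficients. Two of these targets differ at exactly one point, so they cannot both have value $52$. By concavity, $S(\bQ)>52$. Thus $S$ is minimized only by the partition $\{1,3\},\{2,4\}$, which is balanced. Since $\min_{\btheta'}J=S(\bQ)-116+O(\lambda)$ uniformly in $\bQ$, the claim for $J$ follows by compactness.

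\emph{The ADM objective.} Let $\Ent(\bQ)=-\frac14\sum_{i,k}q_{ik}\log q_{ik}$. Then $G=F+\log2$ is a sum of four nonnegative terms:
\begin{align}
G={}&\sum_k\hat q_k\log(2\hat q_k)+2\,\KL(\bQ\|\bP)\nonumber\\
&+\Ent(\bQ)+\lambda\sum_k\|\btheta_k\|^2.\label{eq:G}
\end{align}
Put $L=\log(1/\lambda)>0$, $\bw=\btheta_1-\btheta_2$ and
\begin{equation*}
t_i=\log(p_{i1}/p_{i2})=\bw^T\bz_i+b_1-b_2.
\end{equation*}
Consider $\btheta_1=-\btheta_2=(0,L/6)$, $b=0$ and $\bQ=\bP$. Here $t_1=t_2=L$ and $t_3=t_4=-L$, so $\bQ$ is balanced and this choice is feasible in every variant of the problem. Its entropy is $\log(1+\lambda)+\lambda L/(1+\lambda)\le\lambda(1+L)$, whence
\begin{equation}\label{eq:eps}
G\le\varepsilon:=\lambda\big(1+L+L^2/18\big).
\end{equation}
Notice that $\varepsilon\to0$ as $\lambda\to0$.

Minimizers exist once $\varepsilon<\log2$. Indeed, we may set $b_2=0$. On the closed set $\{G\le\varepsilon\}$, the last term of \eqref{eq:G} bounds $\btheta$, the first keeps both $\hat q_k$ away from zero, and the second then bounds $b_1$. This set is therefore compact.

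Now take any minimizer. It satisfies \eqref{eq:eps}, so
\begin{equation*}
\|\bw\|^2\le2\sum_k\|\btheta_k\|^2\le2\varepsilon/\lambda\le(L/3+3)^2.
\end{equation*}
Since $\|\bz_1-\bz_2\|=4$, we obtain
\begin{equation}\label{eq:close}
|t_1-t_2|\le4L/3+12.
\end{equation}
On the other hand, Jensen's inequality gives, for each $i$,
\begin{align*}
\sum_k q_{ik}\log\frac{q_{ik}}{p_{ik}^2}
&\ge-\log(p_{i1}^2+p_{i2}^2)\\
&\ge2p_{i1}p_{i2}\ge\tfrac12e^{-|t_i|}.
\end{align*}
The mean over $i$ of the left side is $2\,\KL(\bQ\|\bP)+\Ent(\bQ)\le\varepsilon$. Hence $e^{-|t_i|}\le8\varepsilon$, that is,
\begin{equation}\label{eq:far}
|t_i|\ge L-O(\log L)\qquad(i=1,\dots,4).
\end{equation}
For small $\lambda$, \eqref{eq:close} and \eqref{eq:far} force $t_1$ and $t_2$ to have the same sign. After exchanging the labels if necessary, $p_{11}\to1$ and $p_{21}\to1$. The second term of \eqref{eq:G} tends to zero, so $q_{11}\to1$ and $q_{21}\to1$. The first term also tends to zero, so $\sum_i q_{i1}\to2$. Therefore $q_{31}\to0$ and $q_{41}\to0$, as claimed. \hfill$\square$

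\end{document}
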